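\documentclass[12pt]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\defing}[1]{\textbf{\emph{\mathversion{bold}#1}}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dens}{dens}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
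\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Shift-invariant Kolmogorov--Arnold representations and dynamical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Kolmogorov--Arnold representation theorem whose hidden layer consists of the shifts of $m$ fixed functions by a homeomorphism $T$ of a compact metric space $X$, which may be infinite-dimensional. If the dynamical dimension of $(X,T)$ is less than $m/2$, then for generic $\phi_1,\ldots,\phi_m$ every continuous function on $X$ is an absolutely convergent series of univariate functions of the $\phi_i\circ T^{-k}$, $k\geq1$. The threshold is sharp, and finitely many functions suffice exactly when the dynamical dimension is finite. This contains Ostrand's superposition theorem for compacta and the sharp embedding theorems of Gutman--Tsukamoto and Shi. The representation withstands countably many shift-commuting reparameterisations, and all erasures of neurons down to a critical density. We also treat discontinuous targets.
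\end{abstract}

\maketitle

\noindent\emph{Keywords:} Kolmogorov--Arnold representation theorem, superposition of functions, mean dimension, delay embedding, adversarial robustness, discontinuous functions.

\vspace{3mm}
\noindent\emph{MSC 2020:} Primary: 26B40, 37B05. Secondary: 54F45, 68T07.

\section{Introduction}

The continuous form of Hilbert's 13th problem was settled by Kolmogorov and Arnold \cite{Arnold,Kolmogorov}. Their representation theorem (KART) writes every continuous function on the $n$-cube as a sum of $2n+1$ univariate ``outer'' functions of fixed ``inner'' functions. Ostrand \cite{Ostrand} and Sternfeld \cite{Sternfeld} showed that this is a statement about dimension: on a compact metric space of dimension $n\geq2$, the least possible number of ``inner'' functions is $2n+1$. Sprecher \cite{Sprecher} found that on the cube they can all be built from shifts of one function.

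KART describes a neural network (NN) with a fixed hidden layer \cite{HechtNielsen}, and it is the model for Kolmogorov--Arnold Networks (KANs) \cite{KAN}. Dzhenzher and Freedman \cite{DF} proved that it survives any countable collection of reparameterisations of the hidden layer. Following \cite{Ismailov,II}, Dzhenzher \cite{Dzh} carried this over to discontinuous and unbounded targets. He also asked for stability results in which the ``inner'' functions differ only by shifts.

We study hidden layers generated by an arbitrary shift, that is, by a homeomorphism $T$ of a compact metric space $X$. The neurons are $\phi_i\circ T^{-k}$, where $\phi_1,\ldots,\phi_m$ are fixed. When can such a layer represent every function, and how large must $m$ be?

This question makes sense in infinite dimension, where the classical one does not. Finite sums drawn from a countable hidden layer represent all continuous functions only on finite-dimensional spaces \cite{GF}. Series with unrelated ``inner'' functions are always available, for the trivial reason that $C(X)$ is a quotient of $\ell_1$. With shifts, one can count the ``inner'' functions per unit of time.

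A weaker question has a long history in dynamics: when do the shifts of $m$ functions \emph{separate the points} of $X$? In finite dimension this is the subject of Takens' theorem \cite{Takens} and its topological version \cite{Gutman}. In infinite dimension, Gromov's mean dimension is an obstruction \cite{LW}. For minimal systems, Lindenstrauss \cite{Lin} proved that mean dimension less than $m/36$ suffices. Gutman and Tsukamoto \cite{GT} reached $m/2$, which is optimal \cite{LT}. Meyerovitch \cite{Mey} then introduced a dynamical dimension suited to all systems, and Shi \cite{Shi} proved that dynamical dimension less than $m/2$ suffices with no other assumption.

We prove that this hypothesis already gives the full Kolmogorov--Arnold representation. The result stands to Shi's theorem as Ostrand's theorem stands to the Menger--N\"obeling embedding theorem. Representation is a strictly stronger demand than separation: for the shift on $([0,1]^n)^{\Z}$, the $n$ coordinate functions and their shifts separate points, whereas we show that representation needs exactly $2n+1$ functions. The proof uses none of the embedding theorems above, so it also gives a short proof of those in \cite{GT,Shi}.

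Section~\ref{s:defs} gives the definitions and the statements, the main one being Theorem~\ref{t:main}. That theorem is proved in Section~\ref{s:proof}, and the other results in Section~\ref{s:rest}. Section~\ref{s:concl} lists what remains open.

\section{Background and the main result}\label{s:defs}

Write $\N=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. Functions carry the supremum norm, and signed measures the total variation norm. A property is \defing{generic} if it holds on a dense $G_\delta$ set. The classical result is the following \cite{Ostrand,Sternfeld}; we use only its last sentence, and only for lower bounds.

\begin{theorem}[Ostrand, 1965; Sternfeld, 1985]\label{t:os}
Let $X$ be a compact metric space of covering dimension $n$.\\
Then there exist ``inner'' continuous functions $\phi_1,\ldots,\phi_{2n+1}\colon X\to\R$ such that\\
any continuous $f\colon X\to\R$ equals $\sum_i g_i\circ\phi_i$ for some ``outer'' continuous $g_i\colon\R\to\R$.\\
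If $n\geq2$, no smaller number of ``inner'' functions has this property.
\end{theorem}

A \defing{system} $(X,T)$ is a non-empty compact metric space with a homeomorphism. For a finite open cover $\Vcal$ put $\ord(\Vcal,x):=\#\{V\in\Vcal: x\in V\}-1$. The \defing{dynamical dimension} \cite{Mey} is
\[
\dim(X,T):=\sup_{\Ucal}\ \inf_{\Vcal}\ \sup_{\mu}\int_X\ord(\Vcal,x)\,d\mu(x).
\]
Here $\Ucal$ runs over finite open covers, $\Vcal$ over finite open covers refining $\Ucal$, and $\mu$ over $T$-invariant Borel probability measures. Clearly $\dim(X,\id)=\dim X$. By \cite[Proposition~3.1, Theorems~8.1 and~9.2]{Mey}, the dynamical dimension
\begin{itemize}
\item is monotone under equivariant embeddings,
\item equals $n$ for the shift $(Tx)_l=x_{l+1}$ on $([0,1]^n)^{\Z}$, and
\item equals the mean dimension for infinite minimal systems and their extensions.
\end{itemize}

A continuous tuple $\phi=(\phi_1,\ldots,\phi_m)\in C(X,\R^m)$ defines the neurons
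\[
\Phi_{k,i}:=\phi_i\circ T^{-k},\qquad (k,i)\in\N\times[m].
\]
We allow an adversary to erase all neurons outside a set $\Lambda\subset\N\times[m]$. Put
\[
\Lambda_N:=\Lambda\cap([N]\times[m])
\quad\text{and}\quad
\dens\Lambda:=\liminf_{N\to\infty}\frac{\abs{\Lambda_N}}{N}.
\]
If nothing is erased, then $\dens\Lambda=m$.

\begin{theorem}\label{t:main}
Let $(X,T)$ be a system with $d:=\dim(X,T)<m/2$.\\
Then a generic ``inner'' tuple $\phi\in C(X,\R^m)$ has the following property:\\
for any $\Lambda\subset\N\times[m]$ with $\rho:=\dens\Lambda>2d$, any $C>\rho/(\rho-2d)$,\\
and any ``target'' continuous function $f\colon X\to\R$,\\
there exist ``outer'' continuous functions $g_{k,i}\colon\R\to\R$ with $\sum\norm{g_{k,i}}\leq C\norm f$ such that
\begin{equation}\label{eq:rep}
f(x)=\sum_{(k,i)\in\Lambda}g_{k,i}\bigl(\phi_i(T^{-k}x)\bigr)
\quad\text{for}\quad x\in X.
\end{equation}
\end{theorem}

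Nothing is assumed about minimality or periodic points. For $T=\id$ the sum over $k$ collapses, and we recover Ostrand's half of Theorem~\ref{t:os}.

Call $\phi$ \defing{basic} if every continuous $f$ has a representation~\eqref{eq:rep} with $\Lambda=\N\times[m]$, continuous $g_{k,i}$, and $\sum\norm{g_{k,i}}<\infty$. Let $b(X,T)$ be the least $m$ for which a basic tuple exists, or $\infty$ if there is none.

\begin{corollary}\label{c:char}
A system has a basic tuple if and only if $d=\dim(X,T)$ is finite, and then
\[
d\leq b(X,T)\leq\lfloor 2d\rfloor+1.
\]
The upper bound is attained by the shift on $([0,1]^n)^{\Z}$ for every $n\geq1$, and by some minimal system for every $d\in\{\frac12,1,\frac32,\ldots\}$.
\end{corollary}

\begin{corollary}\label{c:meas}
For $\phi$ and $\Lambda$ as in Theorem~\ref{t:main}, every finite signed Borel measure $\mu$ on $X$ satisfies
\[
\sup_{(k,i)\in\Lambda}\bigl\lVert\mu\circ\Phi_{k,i}^{-1}\bigr\rVert\geq\Bigl(1-\frac{2d}{\rho}\Bigr)\norm\mu.
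\]
\end{corollary}

Thus the distribution of a random state is determined, stably in total variation, by the separate distributions of the single neurons. The special case $\mu=\delta_x-\delta_y$ shows that $x\mapsto(\phi(T^lx))_{l\in\Z}$ is injective. This is the embedding theorem of \cite{Shi}, and for minimal systems that of \cite{GT}.

Now let $h$ be a homeomorphism of $(\R^m)^{\Z}$, with the product topology, that commutes with the shift. Define the reparameterised tuple $\phi^h$ by
\[
h\bigl((\phi(T^lx))_{l\in\Z}\bigr)=(\phi^h(T^lx))_{l\in\Z}.
\]
For example, $h$ may apply one homeomorphism of $\R^m$ at every time, which is the analogue of the adversary in \cite{DF,Dzh}. It may also mix different times.

\begin{corollary}\label{c:stab}
Let $\dim(X,T)<m/2$, and let $\Hcal$ be a countable set of such homeomorphisms.\\
Then for a generic $\phi$, the conclusion of Theorem~\ref{t:main} holds for $\phi^h$ for every ``adversarial'' $h\in\Hcal$.
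\end{corollary}

On the Hilbert cube the hidden layer can be given Sprecher's form, with a single univariate ``inner'' function.

\begin{theorem}\label{t:sprecher}
Let $n\geq1$. For any pairwise distinct $a_{j,i}\in[0,1]$, where $j\geq0$ and $i\in[2n+1]$,\\
there exist an ``inner'' continuous $\psi\colon[0,2]\to\R$ and reals $\lambda_{j,p}$ with $\sum\abs{\lambda_{j,p}}<\infty$ such that\\
for any ``target'' continuous function $f\colon([0,1]^n)^{\Z}\to\R$,\\
there exist ``outer'' continuous functions $g_{k,i}\colon\R\to\R$ with $\sum\norm{g_{k,i}}<\infty$ and
\[
f(x)=\sum_{k=1}^\infty\sum_{i=1}^{2n+1}g_{k,i}\Biggl(\sum_{j=0}^\infty\sum_{p=1}^n\lambda_{j,p}\,\psi(x_{j-k,p}+a_{j,i})\Biggr)
\quad\text{for}\quad x=(x_{l,p})_{l\in\Z,\,p\in[n]}.
\]
\end{theorem}

By Corollary~\ref{c:char}, the number $2n+1$ here cannot be lowered.

In \cite{Dzh}, representability passes from continuous targets to discontinuous ones. Our last theorem shows that this principle is specific to finite dimension. There, under a mild condition, $2n+1$ shifts of one function are enough.

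\begin{theorem}\label{t:disc}
Let $(X,T)$ be a system.

\textup{(a)} Let $\dim X\leq n$, and let the set of points of period at most $2n$ be empty or zero-dimensional.\\
Then for a generic ``inner'' function $\phi\in C(X,\R)$ and any ``target'' function $f\colon X\to\R$,\\
there exist ``outer'' functions $g_k\colon\R\to\R$ such that
\[
f(x)=\sum_{k=1}^{2n+1}g_k\bigl(\phi(T^{-k}x)\bigr)\quad\text{for}\quad x\in X.
\]
They can be taken continuous if $f$ is continuous, and bounded if $f$ is bounded.

\textup{(b)} Let $\dim X=\infty$. Then for any $m$ and any $\phi\in C(X,\R^m)$, the indicator of some countable set has no representation~\eqref{eq:rep} with $\sum\norm{g_{k,i}}<\infty$, even with discontinuous $g_{k,i}$.
\end{theorem}

If $\dim X=n\geq2$, the number of terms in~(a) is optimal by Theorem~\ref{t:os}. The injectivity of the delay map in~(a) is known from \cite{Gutman}; the additive representation is what we add.

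\begin{remark}[Relevance to NNs and time series]
Theorem~\ref{t:sprecher} describes a convolutional KAN with $n$ input channels, $2n+1$ hidden channels and an additive output layer. It computes every continuous functional of an infinite signal exactly.

Theorem~\ref{t:main} may also be applied to $f=\phi_i$. Suppose, for instance, that $\dim(X,T)<1/2$, and take $m=1$. Then the time series $y_t=\phi(T^tx)$ determines $x$ and obeys an exact additive autoregression
\[
y_t=\sum_{k=1}^\infty g_k(y_{t-k}),\qquad\sum_{k=1}^\infty\norm{g_k}<\infty,
\]
with the same $g_k$ for all $x$ and $t$. In the setting of Theorem~\ref{t:disc}(a), the first $2n+1$ terms suffice. These are statements about expressivity. As in KART, we claim no regularity beyond continuity.
\end{remark}

\section{Proof of the main result}\label{s:proof}

Kolmogorov's argument works when, at each point $x$, a majority of the neurons reveal the approximate position of $x$. We make the neuron of lag $k$ store this position in the $k$-th digit of its value. That digit can be read unless it or an earlier digit is in transition between two allowed values. These digits concern only the states $T^{-k}x,\ldots,x$, and the later digits do no harm. So the $mN$ neurons of lag at most $N$ can be spoilt by only $N+1$ states. We arrange that, on average, each state spoils at most about $d$ neurons.

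Three ingredients are classical. The iteration in Lemma~\ref{l:iter} is Kolmogorov's, the use of Baire category follows Kahane \cite{Kahane}, and digit encodings in KART go back to Sprecher \cite{Sprecher}. The covers in Lemma~\ref{l:colours} come from Kolmogorov and Ostrand. They were used for mean dimension by Levin \cite{Levin}, and the pointwise form below is \cite[Lemma~2.5]{Mey}. The main step is Lemma~\ref{l:key}.

Call a finite family $(\Phi_s)_{s\in S}$ of continuous functions $X\to\R$ \defing{$(\eps,B)$-good} if there exist finite families $\Ccal_s$ of closed sets of diameter less than $\eps$ such that
\begin{itemize}
\item[(G1)] for each $s\in S$, the images $\Phi_s(K)$, $K\in\Ccal_s$, are pairwise disjoint;
\item[(G2)] each $x\in X$ lies outside $\bigcup\Ccal_s$ for at most $B$ indices $s$.
\end{itemize}
This property passes to subfamilies. It also survives small uniform perturbations of the $\Phi_s$, since disjoint compact subsets of $\R$ are at positive distance.

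\begin{lemma}\label{l:iter}
Let $(\Phi_s)_{s\in\Lambda}$ be an at most countable family in $C(X,\R)$, and let $0\leq\beta<1/2$. Suppose that for each $\eps>0$ there is a non-empty finite $S\subset\Lambda$ for which $(\Phi_s)_{s\in S}$ is $(\eps,\beta\abs S)$-good. Then for any $C>1/(1-2\beta)$, every continuous $f$ equals $\sum_{s\in\Lambda}g_s\circ\Phi_s$ with continuous $g_s$ and $\sum\norm{g_s}\leq C\norm f$.
\end{lemma}

\begin{proof}
Put $\theta:=1-1/C$, so that $2\beta<\theta<1$. Choose $\eps$ such that $f$ varies by at most $(\theta-2\beta)\norm f$ on sets of diameter less than $\eps$. Take the corresponding $S$ and $\Ccal_s$, and pick a point $x_K$ in each non-empty $K\in\Ccal_s$. By (G1) and Tietze's theorem, there are continuous $g^0_s\colon\R\to\R$ with
\[
g^0_s=\frac{f(x_K)}{\abs S}\ \text{ on }\Phi_s(K)
\quad\text{and}\quad
\norm{g^0_s}\leq\frac{\norm f}{\abs S}.
\]
Put $g^0_s:=0$ for $s\notin S$. For $s\in S$, the number $\abs{f(x)/\abs S-g^0_s(\Phi_s(x))}$ is at most $(\theta-2\beta)\norm f/\abs S$ if $x\in\bigcup\Ccal_s$, and at most $2\norm f/\abs S$ otherwise. Hence, by (G2),
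\[
\Bigl\lVert f-\sum_s g^0_s\circ\Phi_s\Bigr\rVert\leq\theta\norm f
\quad\text{and}\quad
\sum_s\norm{g^0_s}\leq\norm f.
\]
Apply the same step to the remainder, and continue. The $t$-th remainder has norm at most $\theta^t\norm f$ and yields functions $g^t_s$ with $\sum_s\norm{g^t_s}\leq\theta^t\norm f$. Since $\sum_{t\geq0}\theta^t=C$, the functions $g_s:=\sum_t g^t_s$ are as required.
\end{proof}

\begin{lemma}\label{l:colours}
Let $\Vcal$ be a finite open cover of $X$, and let $Q$ be a finite set of colours. For each $q\in Q$ there is a finite family $\Dcal_q$ of pairwise disjoint closed sets, each contained in a member of $\Vcal$, such that every $x$ lies outside $\bigcup\Dcal_q$ for at most $\ord(\Vcal,x)$ colours $q$.
\end{lemma}

\begin{proof}
Take a partition of unity $(u_V)_{V\in\Vcal}$ subordinate to $\Vcal$, and pairwise distinct primes $w_{q,V}$. Consider the list consisting of $0$ and the numbers $w_{q,V}u_V(x)$, $V\in\Vcal$. Let $\gamma_q(x)\geq0$ be the difference between its two largest entries. The functions $\gamma_q$ are continuous.

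Fix $x$, and form a multigraph whose vertices are the $V$ with $u_V(x)>0$. For each $q$ with $\gamma_q(x)=0$, draw one edge of colour $q$ between two vertices at which $w_{q,V}u_V(x)$ is maximal. Suppose there is a cycle $V_1,\ldots,V_r,V_{r+1}=V_1$ with $r\geq2$ and edge colours $q_1,\ldots,q_r$. Multiplying the equalities along it gives $\prod_l w_{q_l,V_l}=\prod_l w_{q_l,V_{l+1}}$. This is impossible, because the $2r$ primes involved are distinct. So the multigraph is a forest, and $\gamma_q(x)=0$ for at most $\ord(\Vcal,x)$ colours.

For each $t$, the set $\{x:\ord(\Vcal,x)\leq t\}$ is compact. It is covered by the open sets
\[
\{x:\gamma_q(x)>\delta\text{ for at least }\abs Q-t\text{ colours }q\},\qquad\delta>0,
\]
which grow as $\delta$ decreases. Only finitely many $t$ matter. So there is $\delta>0$ such that every $x$ has $\gamma_q(x)\leq\delta$ for at most $\ord(\Vcal,x)$ colours. Let $\Dcal_q$ consist of the sets
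\[
\{x:\gamma_q(x)\geq\delta\text{ and }w_{q,V}u_V(x)\text{ is the largest entry}\}\subset V,\qquad V\in\Vcal.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:avg}
Let $a>\dim(X,T)$ and $\eps>0$. There is a finite open cover $\Vcal$ by sets of diameter less than $\eps$ such that, for all sufficiently large $N$,
\begin{equation}\label{eq:avg}
\sum_{l=0}^N\ord(\Vcal,T^{-l}x)\leq aN\quad\text{for all}\quad x\in X.
\end{equation}
\end{lemma}

\begin{proof}
By definition, there is a finite open cover $\Wcal=\{W_r\}$ by sets of diameter less than $\eps$ with $\int\ord(\Wcal,x)\,d\mu<a$ for every invariant $\mu$. Shrink it to an open cover $\Vcal=\{V_r\}$ with $\overline{V_r}\subset W_r$. Urysohn's lemma gives a continuous function $o$ with $\ord(\Vcal,\cdot)\leq o\leq\ord(\Wcal,\cdot)$. Suppose that~\eqref{eq:avg} fails at points $x_N$ for infinitely many $N$. Then a weak* limit point $\mu$ of the measures $\frac1{N+1}\sum_{l=0}^N\delta_{T^{-l}x_N}$ is invariant and satisfies $\int o\,d\mu\geq a$, a contradiction.
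\end{proof}

\begin{lemma}\label{l:digits}
Let $F\subset\R$ be finite and $M>0$. The following holds for all sufficiently small $c>0$. Suppose that $\sum_{j=0}^Nc^jz_j=\sum_{j=0}^Nc^jz'_j$, where all $z_j,z'_j\in[-M,M]$. If $k\leq N$ and $z_j,z'_j\in F$ for all $j\leq k$, then $z_j=z'_j$ for all $j\leq k$.
\end{lemma}

\begin{proof}
Let $\gamma>0$ be a lower bound for the distances between distinct points of $F$. Take any $c\in(0,1)$ with $2Mc/(1-c)<\gamma$. If $j\leq k$ is the first index with $z_j\neq z'_j$, then the two sums differ by at least $c^j\bigl(\gamma-2Mc/(1-c)\bigr)>0$.
\end{proof}

\begin{lemma}\label{l:key}
Let $a>\dim(X,T)$, $\eps>0$ and $N_0\in\N$. Let $U(a,\eps,N_0)$ be the set of $\phi\in C(X,\R^m)$ such that $(\Phi_{k,i})_{(k,i)\in[N]\times[m]}$ is $(\eps,aN)$-good for some $N\geq N_0$. Then $U(a,\eps,N_0)$ is open and dense.
\end{lemma}

\begin{proof}
The set is open because goodness survives small perturbations. To prove density, fix $\phi^0\in C(X,\R^m)$ and $\eta>0$.

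\smallskip
\underline{Construction of $\phi$.}
By Lemma~\ref{l:avg}, choose $\Vcal$ and $N\geq N_0$ satisfying~\eqref{eq:avg}. Take $\Vcal$ so fine that its members have diameter less than $\eps$ and each $\phi^0_i$ varies by less than $\eta$ on them. Apply Lemma~\ref{l:colours} with the colours $(j,i)\in\{0,\ldots,N\}\times[m]$, and put $D_{j,i}:=\bigcup\Dcal_{j,i}$.

By Tietze's theorem, choose continuous $v_{j,i}\colon X\to\R$ that are constant on each member of $\Dcal_{j,i}$, with different constants on different members. For $j=0$ we can also ensure $\norm{v_{0,i}-\phi^0_i}\leq2\eta$. Indeed, choose each constant within $2\eta$ of all values of $\phi_i^0$ on the corresponding member, and extend the difference from $D_{0,i}$ to $X$. Define
\[
\phi_i:=\sum_{j=0}^Nc^j\,v_{j,i}\circ T^j,
\qquad\text{so that}\qquad
\Phi_{k,i}(x)=\sum_{j=0}^Nc^j\,v_{j,i}(T^{j-k}x).
\]
Here $c>0$ is so small that $\norm{\phi_i-\phi^0_i}<3\eta$ for all $i$, and Lemma~\ref{l:digits} applies with $F=\bigcup_{j,i}v_{j,i}(D_{j,i})$ and $M=1+\max_{j,i}\norm{v_{j,i}}$. For $(k,i)\in[N]\times[m]$ put
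\[
G_{k,i}:=\{x:T^{j-k}x\in D_{j,i}\text{ for }j=0,\ldots,k\},
\qquad
\Ccal_{k,i}:=\{G_{k,i}\cap K:K\in\Dcal_{k,i}\}.
\]
The members of $\Ccal_{k,i}$ are closed and have diameter less than $\eps$. The condition for $j=k$ gives $G_{k,i}\subset D_{k,i}$, so their union is $G_{k,i}$.

\smallskip
\underline{Verification of (G1).}
Let $x,x'\in G_{k,i}$ and $\Phi_{k,i}(x)=\Phi_{k,i}(x')$. The digits with indices $0,\ldots,k$ of both sums lie in $F$, so they coincide by Lemma~\ref{l:digits}. For the index $k$ this says that $v_{k,i}(x)=v_{k,i}(x')$. Hence $x$ and $x'$ lie in the same member of $\Dcal_{k,i}$.

\smallskip
\underline{Verification of (G2).}
Fix $x$. For each $(k,i)$ with $x\notin G_{k,i}$, choose $j\leq k$ with $T^{j-k}x\notin D_{j,i}$, and put $l:=k-j\in\{0,\ldots,N\}$. The triple $(l,j,i)$ determines $(k,i)$ and satisfies $T^{-l}x\notin D_{j,i}$. For fixed $l$, Lemma~\ref{l:colours} allows at most $\ord(\Vcal,T^{-l}x)$ such colours $(j,i)$. By~\eqref{eq:avg}, there are at most $aN$ pairs $(k,i)$ with $x\notin G_{k,i}$.
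\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:key} and Baire's theorem, $\bigcap_{t\in\N}U(d+1/t,1/t,t)$ is a dense $G_\delta$ set. Take $\phi$ in it. For each $t$ there is $N_t\geq t$ such that the neurons of lag at most $N_t$ form a $(1/t,(d+1/t)N_t)$-good family.

Given $\Lambda$ and $C$, choose $\beta\in(d/\rho,1/2)$ with $C>1/(1-2\beta)$. Since $\beta\rho>d$, we have $(d+1/t)N_t\leq\beta\abs{\Lambda_{N_t}}$ for all large $t$. For these $t$, the subfamily indexed by $S=\Lambda_{N_t}$ is non-empty and $(1/t,\beta\abs S)$-good. Lemma~\ref{l:iter} completes the proof.
\end{proof}

\section{Proofs of the other results}\label{s:rest}

\begin{proof}[Proof of Corollary~\ref{c:char}]
The upper bound follows from Theorem~\ref{t:main}. If $\phi\in C(X,\R^m)$ is basic, its neurons separate points. So $x\mapsto(\phi(T^lx))_{l\in\Z}$ is, after rescaling, an equivariant embedding into $([0,1]^m)^{\Z}$. This gives $d\leq m$.

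Now let $\phi\in C(X,\R^m)$ be basic for the shift on $X=([0,1]^n)^{\Z}$. The set $P$ of fixed points of $T^2$ is a cube of dimension $2n\geq2$, and every continuous function on $P$ extends to $X$. On $P$, the neuron $\Phi_{k,i}$ depends only on $i$ and the parity of $k$. Collecting terms in~\eqref{eq:rep}, we represent every continuous function on $P$ with $2m$ fixed ``inner'' functions and continuous ``outer'' ones. Theorem~\ref{t:os} gives $2m\geq4n+1$, so $m\geq2n+1$.

Finally, for each $m\geq1$ there is a minimal system of mean dimension $m/2$ with no equivariant embedding into $([0,1]^m)^{\Z}$ \cite[Theorem~1.3]{LT}. For this system $d=m/2$ and $b(X,T)\geq m+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:meas}]
Integrating~\eqref{eq:rep} term by term gives
\[
\abs{\int f\,d\mu}\leq C\norm f\sup_{(k,i)\in\Lambda}\bigl\lVert\mu\circ\Phi_{k,i}^{-1}\bigr\rVert.
\]
Take the supremum over continuous $f$ with $\norm f\leq1$, and let $C$ decrease to $\rho/(\rho-2d)$.
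\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:stab}]
The zeroth coordinate of $h$ is uniformly continuous on each compact set $([-M,M]^m)^{\Z}$. Hence $\phi\mapsto\phi^h$ is a continuous self-map of $C(X,\R^m)$. Its inverse is $\phi\mapsto\phi^{h^{-1}}$, so it is a homeomorphism. It remains to intersect, over $h\in\Hcal$, the preimages of the dense $G_\delta$ set from Theorem~\ref{t:main}.
\end{proof}

The same argument gives the stability of Theorem~\ref{t:disc}(a) under countable $\Hcal$.

\begin{proof}[Proof of Theorem~\ref{t:sprecher}]
Put $m:=2n+1$, fix $\beta\in(n/m,1/2)$, and fix a compatible metric on $X=([0,1]^n)^{\Z}$. The functions
\[
\Phi_{k,i}(x)=\sum_{j\geq0}\sum_{p=1}^n\lambda_{j,p}\,\psi(x_{j-k,p}+a_{j,i})
\]
depend continuously on $(\lambda,\psi)\in\ell_1\times C([0,2],\R)$. So, for $\eps>0$, the pairs $(\lambda,\psi)$ for which $(\Phi_{k,i})_{[N]\times[m]}$ is $(\eps,\beta mN)$-good for some $N$ form an open set. By Baire's theorem and Lemma~\ref{l:iter}, it suffices to approximate a given pair $(\lambda^0,\psi^0)$ by pairs from this set.

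\smallskip
\underline{Construction of $(\lambda,\psi)$.}
Choose $J\geq1$ and $\delta>0$ such that a subset of $X$ has diameter less than $\eps$ whenever each coordinate $x_{l,p}$ with $\abs l\leq J$ varies by at most $\delta$ on it. After enlarging $J$ and perturbing $\lambda^0$, we may assume that $\lambda^0_{j,p}=0$ for $j>J$, and that the $\lambda^0_{j,p}$ with $j\leq J$ are rationally independent. Choose $N\geq J$ with
\begin{equation}\label{eq:count}
mJ+n(N+J+1)\leq\beta mN.
\end{equation}

Take a sufficiently dense finite subset of $(0,2)$ whose differences avoid the finitely many non-zero numbers $a_{j,i}-a_{j',i'}$ with $j,j'\leq N+J$. Let $E$ be the union of small open intervals around its points. If these intervals are short enough, the translates $E-a_{j,i}$ with $j\leq N+J$ are pairwise disjoint. The set $[0,2]\setminus E$ consists of finitely many closed intervals, which we call steps. We may assume that the steps have length at most $\delta$, and that there is a continuous $\psi$, as close to $\psi^0$ as required, with pairwise distinct rational constant values on the steps.

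For a small $c>0$, put $\lambda_{j,p}:=\lambda^0_{j,p}$ for $j\leq J$, $\lambda_{J+t,p}:=c^t\lambda^0_{0,p}$ for $t\in[N]$, and $\lambda_{j,p}:=0$ otherwise. Then $\lambda\to\lambda^0$ as $c\to0$. Moreover, $\Phi_{k,i}(x)=\sum_{t=0}^Nc^tz_t$, where
\[
z_0=\sum_{j=0}^J\sum_{p=1}^n\lambda^0_{j,p}\,\psi(x_{j-k,p}+a_{j,i}),
\qquad
z_t=\sum_{p=1}^n\lambda^0_{0,p}\,\psi(x_{J+t-k,p}+a_{J+t,i})\quad(t\geq1).
\]

\smallskip
\underline{Verification of (G1).}
For $k<J$, let $\Ccal_{k,i}$ be empty. For $J\leq k\leq N$, a member of $\Ccal_{k,i}$ is obtained by prescribing, for every $0\leq j\leq k+J$ and $p\in[n]$, a step that contains $x_{j-k,p}+a_{j,i}$. These sets are closed. They have diameter less than $\eps$, because $j-k$ takes all values from $-J$ to $J$.

On $\bigcup\Ccal_{k,i}$, the digits $z_0,\ldots,z_k$ lie in a finite set independent of $c$. All the digits are bounded independently of $c$. By Lemma~\ref{l:digits}, for small $c$ the value $\Phi_{k,i}(x)$ at a point $x\in\bigcup\Ccal_{k,i}$ determines $z_0,\ldots,z_k$. By rational independence, these determine all the values of $\psi$ that occur in them, and hence all the prescribed steps.

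\smallskip
\underline{Verification of (G2).}
Suppose that $k\geq J$ and $x\notin\bigcup\Ccal_{k,i}$. Then $x_{l,p}\in E-a_{j,i}$ for some $j\leq N+J$ and $p\in[n]$, where $l=j-k\in\{-N,\ldots,J\}$. Since the translates of $E$ are disjoint, the pair $(l,p)$ determines $(j,i)$, and therefore $(k,i)$. So at most $n(N+J+1)$ neurons with $k\geq J$ fail at $x$. There are at most $mJ$ neurons with $k<J$, and~\eqref{eq:count} completes the proof.
\end{proof}

For Theorem~\ref{t:disc} we use three standard facts about a separable metric space $Y$; see \cite[Chapter~1]{Engelking}. As usual, $\dim\varnothing=-1$.
\begin{itemize}
\item[(D1)] A countable union of $F_\sigma$ subsets of dimension at most $r$ has dimension at most $r$.
\item[(D2)] If $E\subset Y$ has dimension at most $0$, $K$ is closed and $V\supset K$ is open, then there is an open $U$ with $K\subset U\subset\overline U\subset V$ and $\partial U\cap E=\varnothing$.
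\item[(D3)] If $\dim Y\leq r$, where $r\geq0$, then $Y$ has an $F_\sigma$ subset $E$ with $\dim E\leq0$ and $\dim(Y\setminus E)\leq r-1$.
\end{itemize}
Fact (D3) follows by induction on $r$ from the addition theorem. Indeed, the boundaries of the members of a suitable countable base form an $F_\sigma$ set of dimension at most $r-1$, whose complement has dimension at most $0$. The first step below is a general position argument of the kind used by Kulesza \cite{Kulesza}.

\begin{proof}[Proof of Theorem~\ref{t:disc}]
For part~(a), put $L:=2n+1$ and $\Phi_k:=\phi\circ T^{-k}$.

\smallskip
\underline{Walls in general position.}
For a closed $W\subset X$ and $I\subset[L]$, put $W_I:=\bigcap_{k\in I}T^kW$, with $W_\varnothing:=X$. Call $W$ thin if $\dim W_I\leq n-\abs I$ whenever $\abs I\leq n+1$. The empty set is thin.

Let $W$ be thin, let $K$ be closed, and let $V\supset K$ be an open set whose images $T^kV$, $k\in[L]$, are pairwise disjoint. We claim that there is an open $U$ with $K\subset U\subset\overline U\subset V$ such that $W\cup\partial U$ is thin. Apply (D3), with $r=n-\abs I$, to each closed set $T^{-k}W_I$ with $k\in[L]$ and $\abs I\leq n$. By (D1), the union $E$ of the resulting $F_\sigma$ sets has dimension at most $0$. Take $U$ from (D2). Since the sets $T^k\partial U$ are pairwise disjoint,
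\[
(W\cup\partial U)_I=W_I\cup\bigcup_{k\in I}T^k\bigl(\partial U\cap T^{-k}W_{I\setminus\{k\}}\bigr).
\]
For $\abs I\leq n+1$, each set on the right is closed and has dimension at most $n-\abs I$. The claim follows from (D1).

Fix $\delta>0$. The points of period at most $2n$ form a compact set of dimension at most $0$. Cover it by finitely many pairwise disjoint open sets $O_r$ of diameter less than $\delta$. Cover $X\setminus\bigcup O_r$ by closed sets $K_1,\ldots,K_s$, each lying in an open set $V$ as above of diameter less than $\delta$. Applying the claim $s$ times, we obtain open sets $U_l\supset K_l$ of diameter less than $\delta$ such that $W:=\bigcup_l\partial U_l$ is thin. The set $X\setminus W$ is the disjoint union of the open sets
\[
U_l\setminus\bigl(W\cup\overline{U_1}\cup\ldots\cup\overline{U_{l-1}}\bigr)
\quad\text{and}\quad
O_r\setminus\bigl(\overline{U_1}\cup\ldots\cup\overline{U_s}\bigr).
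\]
No point lies in $n+1$ of the sets $T^kW$, $k\in[L]$. By compactness, the same is true with $W$ replaced by some open neighbourhood $W'$. Removing $W'$ from the displayed sets gives a finite family $\Dcal$ of pairwise disjoint closed sets of diameter less than $\delta$, with union $X\setminus W'$.

\smallskip
\underline{Continuous ``target'' functions.}
Fix $\eps>0$ and $\phi^0\in C(X,\R)$. For small $\delta$, the members of the families $\Ccal_k:=\{T^kK:K\in\Dcal\}$, $k\in[L]$, have diameter less than $\eps$. As in Lemma~\ref{l:key}, for small $\delta$ we can also approximate $\phi^0$ by a continuous $\phi$ with distinct constant values on the members of $\Dcal$. Then $(\Phi_k)_{k\in[L]}$ is $(\eps,n)$-good. So this condition defines an open dense set of $\phi$, and a generic $\phi$ satisfies it for all $\eps$. Fix such a $\phi$. Lemma~\ref{l:iter} with $\beta=n/L$ gives the representation of continuous functions, with $C=L+1$.

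\smallskip
\underline{Discontinuous ``target'' functions.}
Here we follow \cite{Ismailov,II,Dzh}. Define
\[
Z\colon\ell_1(X)\to\ell_1([L]\times\R),\qquad Z\delta_x:=\sum_{k=1}^L\delta_{(k,\Phi_k(x))}.
\]
As in Corollary~\ref{c:meas}, the continuous case gives $\norm\mu\leq C\norm{Z\mu}$. Hence the adjoint $Z^*\colon\ell_\infty([L]\times\R)\to\ell_\infty(X)$ is surjective. Since $(Z^*g)(x)=\sum_kg(k,\Phi_k(x))$, this settles the bounded case.

The finitely supported vectors $Z\delta_x$ are linearly independent. So for an arbitrary $f$ there is a linear functional $A$, on the space of finitely supported vectors, with $A(Z\delta_x)=f(x)$ for all $x$. The functions $g_k(y):=A(\delta_{(k,y)})$ represent $f$. This proves~(a).

\smallskip
\underline{Infinite dimension.}
If $\dim X=\infty$, no finite family of continuous functions separates the points of $X$. So for each $N$ there are $x_N\neq y_N$ at which all neurons of lag at most $N$ agree. If $f$ has a representation~\eqref{eq:rep} with summable norms, then
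\[
\abs{f(x_N)-f(y_N)}\leq2\sum_{k>N}\sum_i\norm{g_{k,i}}\longrightarrow0.
\]
Select each point of the countable set $\bigcup_N\{x_N,y_N\}$ independently with probability $1/2$. For each $N$, exactly one of $x_N,y_N$ is selected with probability $1/2$. Hence, with probability at least $1/2$, this happens for infinitely many $N$. The indicator of such a selection has no representation, which proves~(b).
\end{proof}

\section{Conclusion and further research}\label{s:concl}

A hidden layer made of the shifts of finitely many functions can represent all continuous targets exactly when the dynamical dimension $d$ is finite. Any density of neurons above $2d$ suffices, and the factor $2$ cannot be lowered. We have not settled the following questions.

\begin{itemize}
\item \textbf{A Converse for Every System}: Is $b(X,T)\geq2\dim(X,T)$ for every infinite minimal system? This would be the dynamical form of Sternfeld's theorem. Corollary~\ref{c:char} determines $b(X,T)$ for cubical shifts and for certain minimal systems, but in general only up to a factor of about $2$. Some restriction is needed, since $b([0,1],\id)=\dim([0,1],\id)=1$.

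\item \textbf{Several Commuting Shifts}: The count in Lemma~\ref{l:key} uses the fact that the differences $k-j$ with $0\leq j\leq k\leq N$ take only $N+1$ values. This fails for boxes in $\Z^2$. What is the sharp threshold for $\Z^r$-actions, which correspond to convolutional networks on images?

\item \textbf{Other Adversaries}: Corollary~\ref{c:stab} concerns reparameterisations that commute with the shift. It does not decide whether Sprecher's finite formula is stable under arbitrary homeomorphisms of its $2n+1$ hidden values, which is the literal form of the question in \cite{Dzh}.
\end{itemize}

\end{document}
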